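\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,setspace}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\setstretch{1.2}
\title{On distance covariance for categorical data: Short proofs of robustness and screening consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance covariance is an alternative to Pearson's Chi-squared for large sparse contingency tables. Zhang (2024) showed that it is B-robust, and that thresholding its maximum likelihood estimate or its unbiased estimate identifies the relevant features with probability tending to one. The second result assumes boundedly many categories, signals bounded away from zero, and $\log K=o(n)$ for $K$ features and $n$ independent observations. We give short, self-contained proofs of both results, based on a function of four observations with values in $\{-1,0,1\}$. First, a coupling bounds the gross error sensitivity by 8, with no need to compute the influence function. Second, a moment argument borrowed from combinatorics gives screening consistency for the two estimates at once, using only the union bound and Markov's inequality. The conditions on the signals and on $K$ are kept, while the bound on the number of categories is not needed.
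\end{abstract}

\noindent\textbf{Keywords}: contingency tables; distance covariance; B-robustness; screening consistency; moment method

\section{Introduction}
Genetic studies and social surveys often record a large number of categorical features, of which only a few are related to the response. When each feature has many levels, most cells of the resulting tables are nearly empty, and Pearson's Chi-squared becomes unreliable. Zhang (2019) and Berrett \& Samworth (2021) proposed tests based instead on distance covariance \cite{Zhang2019,USP,DC}, and Zhang (2024) studied the robustness and screening properties of this functional \cite{Zhang2024}. Our purpose is to simplify the proofs of these properties. We first recall the functional and its two estimates.

Let $Z=(X,Y)$ take values in $\{1,\ldots,I\}\times\{1,\ldots,J\}$, with cell probabilities $\pi=\{\pi_{ij}\}$ and margins $\{\pi_{i+}\}$ and $\{\pi_{+j}\}$. The squared distance covariance and, for positive margins, the Chi-squared functional are
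\begin{equation*}
\Delta(\pi)=\sum_{i,j}(\pi_{ij}-\pi_{i+}\pi_{+j})^2,\qquad
\eta(\pi)=\sum_{i,j}\frac{(\pi_{ij}-\pi_{i+}\pi_{+j})^2}{\pi_{i+}\pi_{+j}}.
\end{equation*}
Let $Z_l=(X_l,Y_l)$, $l=1,\ldots,n$, be independent copies of $Z$, where $n\geq4$, and let $\widehat\pi$ be their empirical distribution. The maximum likelihood estimate is $\widehat\Delta=\Delta(\widehat\pi)$. With $a_{lm}=\ind{X_l\neq X_m}$ and $b_{lm}=\ind{Y_l\neq Y_m}$, the unbiased estimate is
\begin{equation}\label{eq:unbiased}
\widetilde\Delta=\frac{T_1}{n(n-3)}-\frac{2T_2}{n(n-2)(n-3)}+\frac{T_3}{n(n-1)(n-2)(n-3)},
\end{equation}
where
\begin{equation*}
T_1=\sum_{l,m}a_{lm}b_{lm},\qquad T_2=\sum_{l,m,u}a_{lm}b_{lu},\qquad T_3=\sum_{l,m,u,v}a_{lm}b_{uv}.
\end{equation*}

Our main target is Theorem 3 of \cite{Zhang2024}, the strong screening consistency of $\widehat\Delta$ and $\widetilde\Delta$ under the three conditions recalled in Section 3. Its proof follows Huang et al. (2014) \cite{Huang} and has three stages. Bernstein's inequality controls each cell, a chain of inequalities passes from the cells to $\widehat\Delta$, and a term-by-term comparison passes from $\widehat\Delta$ to $\widetilde\Delta$. The number of categories is assumed bounded there, as it is in the recent extension to general encodings \cite{Zhang2026}.

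The shortest alternative known to us views $\Delta$ as the Hilbert--Schmidt independence criterion for the kernel $\ind{x=x'}$. Gretton et al. (2005) and Song et al. (2007) obtained exponential bounds for this criterion from Hoeffding's inequality for U-statistics \cite{Gretton,Song,Hoeffding}, and Li et al. (2012) used the same technique for distance correlation screening \cite{LiZhongZhu}. Written out, this route also has three stages: Hoeffding's bound on moment generating functions, the decomposition of a U-statistic into independent blocks together with Jensen's inequality, and a comparison of the two estimates.

We replace the three stages by one bound on a conditional mean. Both estimates are averages of the same bounded function over quadruples of observations. A power of such an average is an expected product over randomly drawn quadruples. As long as few quadruples have been drawn, the next one most likely consists of four unseen observations, so its factor has nearly the population mean. Markov's inequality then finishes the proof. No concentration inequality is quoted, no cell probability is estimated, and the two estimates are never compared.

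This way of bounding moments is due to Janson et al. (2004) and Impagliazzo \& Kabanets (2010) \cite{JOR,IK}, and we follow the form given by H\k{a}z\l{}a \& Holenstein \cite[Sections 2 and 3]{HH}. Our function of four observations is a reduced version of the product kernels in \cite{Lyons,Janson}. The contribution here is the short proof obtained by combining them. The resulting tail bound is of a known type, and the removal of the bound on the number of categories could also be deduced from \cite{Gretton,Song}.

Section 2 introduces the four-point representation and reproves the two robustness theorems of \cite{Zhang2024}. Section 3 treats screening, and Section 4 discusses the scope of the argument. Theorems 1--3 are numbered as in \cite{Zhang2024}, and our two lemmas are proved in the Appendix.

\section{Robustness for any number of categories}
In this section, we bound the effect of contamination on $\Delta$ and $\eta$. Write $\pi_\epsilon=(1-\epsilon)\pi+\epsilon\delta_{(x,y)}$, where $\delta_{(x,y)}$ is the point mass at cell $(x,y)$. Following Hampel \cite{Hampel}, the influence function and gross error sensitivity of a functional $R$ are
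\begin{equation*}
\mathrm{IF}[(x,y),R,\pi]=\lim_{\epsilon\downarrow0}\frac{R(\pi_\epsilon)-R(\pi)}{\epsilon},\qquad
\gamma(R,\pi)=\sup_{x,y}\big|\mathrm{IF}[(x,y),R,\pi]\big|,
\end{equation*}
and B-robustness means that $\gamma$ is bounded. Influence functions for Euclidean distance covariance and for kernel covariance operators can be found in \cite{Leyder,Alam}.

For four points $z_l=(x_l,y_l)$, define
\begin{equation*}
h(z_1,z_2,z_3,z_4)=\big(\ind{x_1=x_2}-\ind{x_1=x_3}\big)\big(\ind{y_1=y_2}-\ind{y_2=y_4}\big)\in\{-1,0,1\}.
\end{equation*}
Lemma 1 expresses the functional and both estimates through $h$ (see A.1 for the proof).

\begin{Lem}
For every $I$, $J$ and $\pi$, we have $\Delta(\pi)=E\,h(Z_1,Z_2,Z_3,Z_4)$, and in particular $0\leq\Delta\leq1$. The average of $h(Z_l,Z_m,Z_u,Z_v)$ over all $(l,m,u,v)\in\{1,\ldots,n\}^4$ is $\widehat\Delta$, and its average over quadruples with distinct entries is $\widetilde\Delta$.
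\end{Lem}

The robustness of $\Delta$ follows at once, with the constant 8 in place of the constant 11 in \cite{Zhang2024}.

\begin{Thm}
For every $I$, $J$ and $\pi$, we have $\gamma(\Delta,\pi)\leq8$. Hence $\Delta$ is B-robust, whether $(I,J)$ is fixed or diverging.
\end{Thm}
\begin{proof}
Replace each of $Z_1,\ldots,Z_4$ by $(x,y)$, independently with probability $\epsilon$. This produces four independent draws from $\pi_\epsilon$. The value of $h$ changes with probability at most $4\epsilon$, and by at most 2, so Lemma 1 gives $|\Delta(\pi_\epsilon)-\Delta(\pi)|\leq8\epsilon$. Divide by $\epsilon$ and let $\epsilon\downarrow0$. The limit exists because $\Delta(\pi_\epsilon)$ is a polynomial in $\epsilon$.
\end{proof}

The contrasting result for $\eta$ also has a short proof. As in the argument of \cite{Zhang2024}, failure of robustness means that $\gamma(\eta,\pi)$ is unbounded as $\pi$ varies.

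\begin{Thm}
If all marginal probabilities are at least $\pi_{\min}>0$, then $\gamma(\eta,\pi)\leq2/\pi_{\min}$. On the other hand, for all $I,J\geq2$ and $0<\beta<1$, some $I\times J$ table with positive margins has $\gamma(\eta,\pi)\geq1/\beta$. Thus no bound holds uniformly in $\pi$, for fixed or for diverging $(I,J)$.
\end{Thm}
\begin{proof}
We have $\eta+1=\sum_{i,j}\pi_{ij}^2/(\pi_{i+}\pi_{+j})$, and this sum is unchanged when the whole table is multiplied by a positive number. We may therefore evaluate it at $\pi+\frac{\epsilon}{1-\epsilon}\delta_{(x,y)}$ instead of $\pi_\epsilon$, so the influence function is its partial derivative in $\pi_{xy}$:
\begin{equation}\label{eq:IF}
\mathrm{IF}[(x,y),\eta,\pi]=\frac{2\pi_{xy}}{\pi_{x+}\pi_{+y}}-\left(\sum_j\frac{\pi_{xj}^2}{\pi_{x+}^2\pi_{+j}}+\sum_i\frac{\pi_{iy}^2}{\pi_{i+}\pi_{+y}^2}\right).
\end{equation}
A cell probability is at most each of its margins. Hence the first term and the bracket both lie in $[0,\,1/\pi_{x+}+1/\pi_{+y}]$, which proves the upper bound. Next, put mass $\beta$ on cell $(1,1)$ and spread the rest evenly over the cells with $i,j\geq2$. At $(x,y)=(1,2)$, the first term is 0 and the sum over $j$ is $1/\beta$, so the influence function is at most $-1/\beta$.
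\end{proof}

Formula \eqref{eq:IF} corrects the expression in Lemma 2 of the arXiv version of \cite{Zhang2024}. That expression equals $-4$ at the uniform $2\times2$ table, where $\eta$ attains its minimum and the influence function is 0.

\section{Screening consistency}
In this section, we prove the main theorem. Of the preceding results, only Lemma 1 is used.

\subsection{Problem formulation}
We observe $n$ independent copies of a vector consisting of a response $Y\in\{1,\ldots,J\}$ and $K$ features $X^{(k)}\in\{1,\ldots,I_k\}$. The features may depend on each other arbitrarily, and the joint distribution, $K$, $J$ and the $I_k$ may all vary with $n$. The true model $S_T$, assumed non-empty, is the set of $k$ for which $X^{(k)}$ and $Y$ are dependent.

Write $\Delta_k$, $\widehat\Delta_k$ and $\widetilde\Delta_k$ for the quantities of Section 1 computed from $(X^{(k)},Y)$. Then
\begin{equation*}
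\Delta_k=\sum_{i,j}\omega_{kij}^2,\qquad\text{where }\ \omega_{kij}=\mathrm{cov}\big(\ind{X^{(k)}=i},\ind{Y=j}\big),
\end{equation*}
and $\Delta_k=0$ for $k\notin S_T$. For a threshold $C>0$, the selected models are $\widehat S(C)=\{k:\widehat\Delta_k>C\}$ and $\widetilde S(C)=\{k:\widetilde\Delta_k>C\}$.

\subsection{Theoretical results}
Zhang (2024) imposes the following conditions, with constants that do not depend on $n$.
\begin{itemize}
\item[(1)] The numbers $J,I_1,\ldots,I_K$ are bounded by a constant.
\item[(2)] For some constant $\omega_{\min}^2>0$, every $k\in S_T$ satisfies $\max_{i,j}\omega_{kij}^2>\omega_{\min}^2$.
\item[(3)] $\log K=o(n)$.
\end{itemize}
We will not need Condition (1), because the following bound for a single table does not involve its size (see A.2 for the proof).

\begin{Lem}
Let $\Delta^*$ be either $\widehat\Delta$ or $\widetilde\Delta$. For every $I$, $J$ and $\pi$, all $n\geq4$ and $0<t\leq1$,
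\begin{equation*}
P\big(|\Delta^*-\Delta|\geq t\big)\leq3\exp(-nt^2/384).
\end{equation*}
\end{Lem}

\begin{Thm}
Assume Conditions (2) and (3). Then for any constants $C_1,C_2\in(0,\omega_{\min}^2)$,
\begin{equation*}
P[\widehat S(C_1)=S_T]\to1\qquad\text{and}\qquad P[\widetilde S(C_2)=S_T]\to1
\end{equation*}
as $n\to\infty$.
\end{Thm}
\begin{proof}
Let $(\Delta_k^*,C)$ stand for $(\widehat\Delta_k,C_1)$ or $(\widetilde\Delta_k,C_2)$. By Condition (2), $\omega_{\min}^2<\Delta_k\leq1$ for $k\in S_T$, so the constant $t=\min(C,\,\omega_{\min}^2-C)$ lies in $(0,1]$. Suppose that $|\Delta_k^*-\Delta_k|<t$ for all $k$. Then $\Delta_k^*>C$ for $k\in S_T$ and $\Delta_k^*<C$ for $k\notin S_T$, so the selected model is $S_T$. By Lemma 2 and the union bound, the selection is therefore wrong with probability at most $3K\exp(-nt^2/384)$, which tends to 0 by Condition (3).
\end{proof}

The closed form of $\widetilde\Delta_k$ in Section 3.1 of \cite{Zhang2024} is printed with leading coefficient $n/(n-1)$, whereas Section 1 of that paper has $n/(n-3)$, in agreement with \eqref{eq:unbiased}. Theorem 3 covers both readings. The change lowers each statistic by at most $2n/[(n-1)(n-3)]$. For fixed $C'\in(C_2,\omega_{\min}^2)$ and large $n$, the resulting model therefore lies between $\widetilde S(C')$ and $\widetilde S(C_2)$, both of which equal $S_T$ with probability tending to one.

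\section{Discussion and conclusions}
The robustness and the screening consistency of categorical distance covariance have a common source: $\Delta$ is the mean of a bounded function of four observations, and this mean changes little if the four observations are rarely disturbed. In Theorem 1, the disturbance is an outlier. In Lemma 2, it is an observation that has already been used. Neither depends on the size of the table.

The simplicity has a cost in the constant. For the unbiased estimate, Song et al. \cite{Song} obtain the bound $2\exp(-nt^2/64)$, which is sharper than Lemma 2. This makes no difference to Theorem 3. We have not considered the data-driven thresholds or the approximate null distributions in \cite{Zhang2024}, which are separate from its three theorems.

The argument also applies to the general encodings of \cite{Zhang2026}, with distances $d^X$ and $d^Y$ scaled to lie in $[0,1]$. One takes
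\begin{equation*}
h=\big[d^X(x_1,x_2)-d^X(x_1,x_3)\big]\big[d^Y(y_1,y_2)-d^Y(y_2,y_4)\big],
\end{equation*}
whose mean, once the product is expanded, is the usual three-term expression for squared distance covariance. The count in A.1 uses only symmetry and zero diagonals, and the proofs of Theorem 1 and Lemma 2 use no further property of $h$ than $|h|\leq1$. Both bounds thus hold with the same constants. Screening by distance correlation additionally requires control of the denominators, which we do not pursue here.

\section*{Appendix}
\subsection*{A.1. Proof of Lemma 1}
For each cell $(i,j)$, let
\begin{equation*}
U_{ij}=\ind{X_1=i}\big(\ind{Y_1=j}-\ind{Y_4=j}\big),\qquad
V_{ij}=\big(\ind{X_2=i}-\ind{X_3=i}\big)\ind{Y_2=j}.
\end{equation*}
These two variables are independent, and each has mean $\pi_{ij}-\pi_{i+}\pi_{+j}$. Hence
\begin{equation*}
\Delta(\pi)=E\sum_{i,j}U_{ij}V_{ij}=E\,h(Z_1,Z_2,Z_3,Z_4).
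\end{equation*}
Applying this identity to the distribution $\widehat\pi$ gives the statement on $\widehat\Delta$.

The statement on $\widetilde\Delta$ is the familiar fact that \eqref{eq:unbiased} is a U-statistic \cite{Song,USP}, which we check for completeness. We have
\begin{equation*}
h(Z_l,Z_m,Z_u,Z_v)=a_{lm}b_{lm}-a_{lu}b_{lm}-a_{lm}b_{mv}+a_{lu}b_{mv}.
\end{equation*}
The arrays $a$ and $b$ are symmetric with zero diagonal, so the sum over distinct $l,m,u,v$ is
\begin{equation*}
(n-2)(n-3)T_1-2(n-3)(T_2-T_1)+\big[T_3-4(T_2-T_1)-2T_1\big].
\end{equation*}
Here the bracket removes from $T_3$ the terms whose two pairs share one or two indices. The total is $(n-1)(n-2)T_1-2(n-1)T_2+T_3$, and division by $n(n-1)(n-2)(n-3)$ gives \eqref{eq:unbiased}. \qed

\subsection*{A.2. Proof of Lemma 2}
By Lemma 1, $\Delta^*$ is the average of $h$ over a set of index quadruples, either all of them or those with distinct entries. Let $s=\lfloor nt/64\rfloor$. Draw $\sigma_1,\ldots,\sigma_s$ uniformly from this set, independently of each other and of the data, and write $Z_{\sigma_r}$ for the four observations indexed by $\sigma_r$. Fix a sign, and put
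\begin{equation*}
G_r=1\pm h(Z_{\sigma_r})\in[0,2],\qquad\mu=1\pm\Delta\in[0,2].
\end{equation*}

Call $\sigma_r$ \emph{fresh} if its entries are distinct and none of them occurs in $\sigma_1,\ldots,\sigma_{r-1}$. Condition on these earlier quadruples and on the observations they index. Each entry of $\sigma_r$ is uniform on $\{1,\ldots,n\}$, and each of its six pairs of entries coincides with probability at most $1/n$. Thus $\sigma_r$ fails to be fresh with probability at most
\begin{equation*}
\frac{16(r-1)+6}{n}\leq\frac{16s}{n}\leq\frac t4.
\end{equation*}
Given any fresh value of $\sigma_r$, its four observations are independent draws from $\pi$, so $G_r$ has mean $\mu$ by Lemma 1. In all other cases $G_r\leq2$. Therefore
\begin{equation}\label{eq:step}
E(G_r\mid G_1,\ldots,G_{r-1})\leq\mu+t/2,\qquad r=1,\ldots,s.
\end{equation}

Given the data, the $G_r$ are independent with common mean $1\pm\Delta^*\geq0$. Since they are nonnegative, repeated use of \eqref{eq:step} yields
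\begin{equation*}
E\big[(1\pm\Delta^*)^s\big]=E(G_1\cdots G_s)\leq(\mu+t/2)^s.
\end{equation*}
By Markov's inequality and $\mu+t\leq3$,
\begin{equation*}
P\big[\pm(\Delta^*-\Delta)\geq t\big]=P\big(1\pm\Delta^*\geq\mu+t\big)\leq\left(\frac{\mu+t/2}{\mu+t}\right)^{s}\leq e^{-st/6},
\end{equation*}
which also holds trivially when $s=0$. Adding the bounds for the two signs, and using $s>nt/64-1$ and $2e^{1/6}<3$, proves the lemma. \qed

\end{document}
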